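# Exact conditions on the ordering cone for the existence of τ^w-contingent derivatives of efficient frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider parametric vector optimization problems in a separable reflexive Banach space whose feasible map is Lipschitz and has compact, cone-convex values. We determine the ordering cones for which the efficient frontier must have, somewhere, a nonempty τ^w-contingent derivative in a nonzero direction. For jointly convex problems these are exactly the normal cones. For such problems and cones, and any prescribed countable set of directions, the derivatives of the Borwein frontier map and of the feasible map generate the same closed upper set on a dense subset of every frontier. Without joint convexity, the exact condition is that the cone have a bounded base. For every other cone, including $\ell^2_+$, we construct a problem whose frontier has empty τ^w-contingent derivative at every point and in every nonzero direction.

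**Key words:** Parametric vector optimization, τ^w-contingent derivative, Borwein frontier map, normal cone, bounded base, nowhere differentiability

## 1. Introduction

A basic aim of sensitivity analysis in vector optimization is to recover the first-order motion of the efficient frontier from that of the feasible set. The first results for contingent derivatives are due to Tanino [16, 17], and were developed in [9, 14, 15]. Semidifferentiability of the frontier at uniformly efficient points was proved in [11]. A second-order theory in Euclidean spaces is given in [3], and coderivatives of profile maps of convex problems are computed in [2].

Le and Pham [10] treated Banach spaces by means of the τ^w-contingent derivative of [13]. They stated the formula $D^w\mathcal B=\operatorname{BoMin}_K D^wF$, where $F$ is the feasible map and $\mathcal B$ is its Borwein frontier map, and illustrated it for the cone $\ell^2_+$. Their hypotheses require each frontier to be a single point. The formulas known to us for larger frontiers need a compact base of the cone or a compactness condition on difference quotients. This leaves a prior question: for cones such as $\ell^2_+$, does the frontier have a derivative at all? Stability estimates such as those of [4] rest on additional growth conditions. The closest warning we know is [7], where a weakly compact convex subset of $\ell^2$ is shown to have one isolated efficient point with no strictly positive supporting functional.

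We answer this question for Lipschitz feasible maps with compact, cone-convex values in a separable reflexive space. There are two answers.

If the problem is jointly convex, the exact condition is that $K$ be normal. In that case, at every parameter and for any countable set of directions $u$, there is a dense set of frontier points at which

$$\operatorname{cl}\big(D^w\mathcal B(\bar p,\bar y)(u)+K\big)=\operatorname{cl}\big(D^wF(\bar p,\bar y)(u)+K\big)\neq\emptyset .$$

This covers the positive cones of $\ell^r$ and $L^r$, $1<r<\infty$, with no restriction on the size of the frontier. For single-valued maps, existence of the derivative follows from the classical theory of convex operators [6]. For set-valued frontiers the base point has to be found, and we obtain it as a fixed point.

If the dependence on the parameter is only Lipschitz, the exact condition is that $K$ have a bounded base. Sufficiency is a direct adaptation of the arguments in [14, 16]. The substance is the converse: for every other cone there is a problem in which every efficient point moves with infinite speed at every parameter. Thus neither a restriction to properly efficient points nor the removal of an exceptional set restores the derivative.

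Section 2 collects definitions and two lemmas. Section 3 treats jointly convex problems, and Section 4 treats Lipschitz dependence. In Section 5 the formula is expressed through the objective and the constraint map.

## 2. Preliminaries

Let $P$ be a Banach space and $O\subset P$ an open convex set. Unless stated otherwise, $Y$ is a separable reflexive Banach space, ordered by a pointed closed convex cone $K\ne\{0\}$ with dual cone $K^+$. A functional is *strictly positive* if it is positive on $K\setminus\{0\}$. One example is $\sum 2^{-n}\lambda_n$, where $(\lambda_n)$ is weak\* dense in the unit ball of $K^+$.

The cone $K$ has a *bounded base* if some $\lambda\in Y^*$ satisfies $\lambda(k)\ge\|k\|$ on $K$. It is *normal* if $0\le x\le z$ implies $\|x\|\le\gamma_0\|z\|$ for a fixed $\gamma_0$. The first property implies the second. The cones $\ell^r_+$ and $L^r_+[0,1]$, $1<r<\infty$, are normal and have no bounded base.

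For $A\subset Y$ put

$$\operatorname{Min}_KA=\{y\in A:(A-y)\cap(-K)=\{0\}\},$$
$$\operatorname{BoMin}_KA=\{y\in A:\operatorname{cl\,cone}(A-y)\cap(-K)=\{0\}\}.$$

The *frontier map* and the *Borwein frontier map* of $F:O\rightrightarrows Y$ are $\mathcal W(p)=\operatorname{Min}_KF(p)$ and $\mathcal B(p)=\operatorname{BoMin}_KF(p)$. Clearly $\mathcal B\subset\mathcal W$.

**Definition 2.1** [10, 13] *Let $G:O\rightrightarrows Y$ and $\bar y\in G(\bar p)$. The τ^w-contingent derivative $D^wG(\bar p,\bar y)(u)$ is the set of $v\in Y$ for which there are $t_n\downarrow0$, $u_n\to u$ and $v_n\to v$ weakly with $\bar y+t_nv_n\in G(\bar p+t_nu_n)$. Requiring $v_n\to v$ in norm defines the contingent derivative $DG(\bar p,\bar y)(u)$.*

**Definition 2.2** *A map $F:O\rightrightarrows Y$ is of* class (L) *if it is Lipschitz for the Hausdorff distance, its values are nonempty and compact, and every $F(p)+K$ is convex. It is of* class (C)*, or jointly convex, if in addition $\operatorname{epi}F=\{(p,y):y\in F(p)+K\}$ is convex.*

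For $F$ of class (L), every set $D^wF(\bar p,\bar y)(u)$ is nonempty, by the Lipschitz property and reflexivity.

Put $N(y)=\operatorname{dist}(y,-K)$. This function is sublinear, 1-Lipschitz and nondecreasing. If $-b\le y\le a$, then $0\le y+b\le a+b$. Hence for a normal cone there is $\gamma$ with

$$\|y\|\le\gamma\big(N(y)+N(-y)\big),\qquad y\in Y.\tag{2.1}$$

Given a strictly positive $\lambda$ and $c>0$, let $\Lambda_c=\{\lambda+\nu:\nu\in K^+,\ \|\nu\|\le c\}$. Let $\operatorname{Pos}_cA$ be the set of points of $A$ at which some member of $\Lambda_c$ attains its minimum over $A$.

**Lemma 2.3** *Let $A$ be nonempty and compact, with $A+K$ convex.*

(i) *$\operatorname{Pos}_cA$ is a compact subset of $\operatorname{BoMin}_KA$.*

(ii) *Let $\Psi=\lambda+\sum_ic_iN(\cdot-m_i)$ be a finite sum with $c_i>0$ and $\sum c_i=c$. The minimizers of $\Psi$ over $A$ also minimize it over $A+K$, and they form a nonempty compact convex subset of $\operatorname{Pos}_cA$.*

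(iii) *If $y_0\in\operatorname{Min}_KA$, $y_n\in A$ and $N(y_n-y_0)\to0$, then $y_n\to y_0$.*

**Proof** (i) Closedness follows from the weak\* compactness of $\Lambda_c$. A strictly positive functional minimized at $y$ is nonnegative on $\operatorname{cl\,cone}(A-y)$, so $y\in\operatorname{BoMin}_KA$.

(ii) Since $\Psi(a+k)>\Psi(a)$ for $k\in K\setminus\{0\}$, the minimizers over $A$ and over the convex set $A+K$ coincide. Subgradients of $N$ lie in the unit ball of $K^+$, so the convex sum rule places the minimizers in $\operatorname{Pos}_cA$.

(iii) Every cluster point $y$ of $(y_n)$ satisfies $y\le y_0$, and so equals $y_0$. □

By (ii), if $m\in A+K$ and $y$ minimizes $\lambda+cN(\cdot-m)$ over $A$, then

$$cN(y-m)\le\lambda(m-y).\tag{2.2}$$

**Lemma 2.4** *If $K$ is normal, every bounded sequence $(d_j)$ with $\sum_jN(d_j-d_{j-1})<\infty$ converges in norm.*

**Proof** Write $d_j-d_{j-1}=z_j-k_j$ with $\sum\|z_j\|<\infty$ and $k_j\in K$. The partial sums $s_j$ of $\sum k_j$ are increasing and bounded. A weak cluster point $s$ dominates all of them. By Mazur's theorem, some convex combination $s'$ of the $s_j$ is as close to $s$ as we wish. For large $j$ we have $0\le s-s_j\le s-s'$, so normality gives $s_j\to s$. □

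## 3. The derivative of the Borwein frontier map under joint convexity

We use the Kakutani–Fan–Glicksberg theorem [8]: a self-correspondence of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.

**Theorem 3.1** *Let $K$ be normal, $F$ of class (C), $\bar p\in O$, and $U\subset P$ countable. There is a subset of $\mathcal B(\bar p)$, dense in $\mathcal W(\bar p)$, whose points $\bar y$ have the following property. For every $u\in U$ the set*

$$\mathcal E(u):=D\mathcal B(\bar p,\bar y)(u)\cap\operatorname{BoMin}_KD^wF(\bar p,\bar y)(u)$$

*is nonempty, and*

$$\operatorname{cl}(\mathcal E(u)+K)=\operatorname{cl}\big(D^w\mathcal B(\bar p,\bar y)(u)+K\big)=\operatorname{cl}\big(D^wF(\bar p,\bar y)(u)+K\big).\tag{3.1}$$

For $P=\mathbb R$, the choice $U=\{-1,0,1\}$ gives all directions by homogeneity.

**Proof** Assume $\bar p=0$. Fix a ball about $0$ in $O$, and let $M>0$ bound the diameter of the union of the values of $F$ on it. Choose $u_l$ in this ball and $a_l\in F(u_l)$, $l\ge1$, such that:

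- $u_{2l}=-u_{2l-1}$;
- for every $u\in U$ and all large $n$, each point of a countable dense subset of $\{u/n\}\times F(u/n)$ occurs infinitely often among the $(u_l,a_l)$.

Put $w_{2l-1}=w_{2l}=2^{-l-1}$, so that $\sum w_l=1$. Fix a strictly positive $\lambda$ of norm one, a point $y_0\in\mathcal W(0)$ and $c\ge1$. Set $c_l=2cl/w_l$.

*Step 1: a fixed point.* For each $J\ge1$ there are points $y$ and $y_{l,j}$ ($l\ge1$, $1\le j\le J$) such that, with $y_{l,0}=a_l$ and $m=\sum_lw_ly_{l,J}$,

$$y_{l,j}\ \text{ minimizes }\ \lambda+c_lN\big(\cdot-\tfrac12(y+y_{l,j-1})\big)\ \text{ over }F(2^{-j}u_l),\tag{3.2}$$

$$y\ \text{ minimizes }\ \lambda+cN(\cdot-y_0)+N(\cdot-m)\ \text{ over }F(0).\tag{3.3}$$

Indeed, let each unknown range over the closed convex hull of the corresponding value of $F$. The product of these sets is compact and convex, and $m$ is continuous on it. The sets of minimizers in (3.2) and (3.3) define a self-correspondence with closed graph. Its values are nonempty and convex by Lemma 2.3(ii), so it has a fixed point.

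Convexity of $\operatorname{epi}F$ gives $\frac12(y+y_{l,j-1})\in F(2^{-j}u_l)+K$. It also gives $m\in F(0)+K$, because the $u_l$ cancel in pairs and $F(0)+K$ is closed.

*Step 2: estimates independent of $J$.* Comparing $y$ with $y_0$ in (3.3), we get

$$N(y-y_0)\le2M/c.\tag{3.4}$$

Put $d_{l,j}=2^j(y_{l,j}-y)$, so that $\|d_{l,0}\|\le M$. By (2.2) and (3.2),

$$c_lN(d_{l,j}-d_{l,j-1})\le\lambda(d_{l,j-1})-\lambda(d_{l,j}).$$

With $\Delta_l=M-\lambda(d_{l,J})$, summation gives

$$\sum_{j=1}^JN(d_{l,j}-d_{l,j-1})\le\Delta_l/c_l,\qquad N(d_{l,j})\le M+\Delta_l/c_l.\tag{3.5}$$

In particular $\Delta_l\ge0$. Let $\bar d=\sum_lw_ld_{l,J}=2^J(m-y)$ and $\Delta=\sum_lw_l\Delta_l=M-\lambda(\bar d)$. Since $c_l\ge2c$, (3.5) yields $N(\bar d)\le M+\Delta/(2c)$. Comparing $y$ with $m$ in (3.3), we obtain

$$0\le N(-\bar d)\le\lambda(\bar d)+cN(\bar d)\le(1+c)M-\Delta/2.$$

Thus $N(-\bar d)\le2cM$ and $w_l\Delta_l\le\Delta\le4cM$. Now (3.5) becomes

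$$\sum_{j}N(d_{l,j}-d_{l,j-1})\le2M/l,\qquad N(d_{l,j})\le3M.\tag{3.6}$$

Since $-w_ld_{l,J}=-\bar d+\sum_{k\ne l}w_kd_{k,J}$, we have $w_lN(-d_{l,J})\le(2c+3)M$. By (3.6), also $N(-d_{l,j})\le N(-d_{l,J})+2M$. Hence (2.1) bounds $\|d_{l,j}\|$ by a constant that may depend on $l$ but not on $j$ or $J$.

*Step 3: passage to the limit.* Let $J\to\infty$ along a diagonal subsequence. By Lemma 2.3 we obtain limits

$$\bar y\in\operatorname{Pos}_{c+1}F(0)\subset\mathcal B(0),\qquad y_{l,j}\in\operatorname{Pos}_{c_l}F(2^{-j}u_l)\subset\mathcal B(2^{-j}u_l)\quad(l,j\ge1).$$

By (3.4) and Lemma 2.3(iii), $\bar y$ is arbitrarily close to $y_0$ when $c$ is large. The quotients $d_{l,j}=2^j(y_{l,j}-\bar y)$ are bounded in $j$ and satisfy (3.6). By Lemma 2.4 they converge in norm to some $v_l$, and

$$v_l\in D\mathcal B(0,\bar y)(u_l),\qquad N\big(v_l-(a_l-\bar y)\big)\le2M/l.\tag{3.7}$$

*Step 4: the formula.* The convex sets $H_t(u)=(F(tu)+K-\bar y)/t$ increase as $t\downarrow0$. Let $H(u)$ be the closure of their union. If $\bar y+t_nv_n\in F(t_nu_n')$ and $u_n'\to u$, then $\operatorname{dist}(v_n,H_{t_n}(u))\to0$ by the Lipschitz property. Since $H(u)$ is weakly closed,

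$$D^wF(0,\bar y)(u)+K\subset H(u).\tag{3.8}$$

For each $j$, some $\nu_j\in\Lambda_{c_l}$ attains its minimum over $H_{2^{-j}}(u_l)$ at $d_{l,j}$. A weak\* cluster point of $(\nu_j)$ is strictly positive and attains its minimum over $H(u_l)$ at $v_l$. By (3.7) and (3.8), $v_l\in\mathcal E(u_l)$.

Let $u\in U$. If $(u/n,a)$ occurs infinitely often among the $(u_l,a_l)$, then (3.7) and homogeneity give $n(a-\bar y)\in\operatorname{cl}(\mathcal E(u)+K)$. Hence $H(u)\subset\operatorname{cl}(\mathcal E(u)+K)$. Together with (3.8), this shows that all three sets in (3.1) equal the nonempty set $H(u)$. □

Normality cannot be weakened, even for single-valued frontiers.

**Proposition 3.2** *If $K$ is not normal, there is $F:(-1,1)\rightrightarrows Y$ of class (C) such that $\mathcal B=\mathcal W$ is single-valued and $D^w\mathcal W(p,y)(u)=\emptyset$ for all $(p,y)\in\operatorname{gr}\mathcal W$ and $u\ne0$.*

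**Proof** There are $0\le x_n\le z_n$ with $\|x_n\|=1$ and $z_n\to0$. Any weak cluster point $x$ of $(x_n)$ satisfies $0\le x\le0$, so $(x_n)$ is weakly null. Every normalized weakly null sequence has a basic subsequence [1]. We may therefore assume that $(x_n)$ is basic and $\|z_n\|\le4^{-n}$. Put

$$\phi(p)=\sum_{n\ge1}2^{-n}\big(\cos(4^np)\,x_{2n}+\sin(4^np)\,x_{2n+1}\big)+p^2\sum_{n\ge1}8^n(z_{2n}+z_{2n+1}).$$

The second derivative of the sum of the two $n$th terms lies in $K$. So $\phi$ is continuous and $K$-convex. The second series is smooth in $p$. Applying the uniformly bounded coordinate functionals of $x_{2n}$ and $x_{2n+1}$ to the first series gives

$$\liminf_{q\to p}\frac{\|\phi(q)-\phi(p)\|}{|q-p|}\ge c\,2^n-C$$

for every $n$, with $c>0$ and $C$ independent of $n$. The quotient therefore tends to infinity.

Let $F(p)$ be the section at $p$ of the compact set $\operatorname{cl\,conv}\{(q,\phi(q)):|q|\le2\}$. A map with bounded convex graph and domain $[-2,2]$ is Lipschitz on $(-1,1)$. Moreover, $\phi(p)\in F(p)\subset\phi(p)+K$, so $\mathcal B(p)=\mathcal W(p)=\{\phi(p)\}$. Since weakly convergent sequences are bounded, the derivative is empty. □

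## 4. The derivative of the frontier maps under Lipschitz dependence

We first record the positive case.

**Proposition 4.1** *Let $K$ have a bounded base, let $F$ be of class (L), and let $\bar p\in O$. For all $\bar y$ in a subset of $\mathcal B(\bar p)$ dense in $\mathcal W(\bar p)$,*

$$D^w\mathcal B(\bar p,\bar y)(u)+K=D^wF(\bar p,\bar y)(u)+K\ne\emptyset\qquad\text{for all }u\in P.$$

**Proof** Start with $\lambda$ satisfying $\lambda\ge\|\cdot\|$ on $K$. Apply (2.2) with $m\in\mathcal W(\bar p)$ and let $c\to\infty$. By Lemma 2.3, $\bigcup_c\operatorname{Pos}_cF(\bar p)$ is dense in $\mathcal W(\bar p)$. Take $\bar y$ in this union. After replacing $\lambda$ by a member of $\Lambda_c$, we may assume that $\bar y$ minimizes $\lambda$ over $F(\bar p)$.

Let $v\in D^wF(\bar p,\bar y)(u)$, with $t_n,u_n,v_n$ as in Definition 2.1. Let $\bar y+t_nd_n\in\mathcal B(\bar p+t_nu_n)$ minimize $\lambda+nN(\cdot-\bar y-t_nv_n)$ over $F(\bar p+t_nu_n)$. The Lipschitz property bounds $\lambda(d_n)$ from below, so (2.2) gives

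$$nN(d_n-v_n)\le\lambda(v_n-d_n)\le C.$$

Hence $d_n=v_n-k_n+o(1)$, where $k_n\in K$ and $\|k_n\|\le\lambda(k_n)\le C+o(1)$. A weak subsequential limit $d$ of $(d_n)$ lies in $D^w\mathcal B(\bar p,\bar y)(u)$ and satisfies $d\le v$. The other inclusion is trivial. □

The converse rests on a finite-dimensional construction in which the feasible set moves slowly and every efficient point moves fast. We build the minimum value of a linear functional over the set by adding small, rapid oscillations, an idea familiar from [12]. Two features are specific to this problem. Each oscillation acts only on coordinates to which the functional gives little weight. Its sign is chosen against the velocity accumulated so far, so that the Lipschitz constants of the successive terms do not add up.

**Lemma 4.2** *Let $(e_n)_{n\ge0}$ be a normalized weakly null basic sequence in a Banach space $Y$. Let $b$ bound the norms of its natural projections onto intervals of indices, and let $0<\varepsilon\le1/(4b)$. There are finitely many of the $e_n$, generating a subspace $E$ and a convex cone $K_0$, and a bounded $30\varepsilon$-Lipschitz map $F_0:\mathbb R\rightrightarrows E$ with nonempty compact convex values, such that*

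$$\liminf_{q\to p}\frac{\operatorname{dist}(y,\operatorname{Min}_{K_0}F_0(q))}{|q-p|}\ge\frac1{8b}\qquad\text{for all }p\in\mathbb R,\ y\in\operatorname{Min}_{K_0}F_0(p).\tag{4.1}$$

**Proof** *Step 1: coordinates.* The vectors $k_i=e_{2i-1}+e_{2i}$, $i\ge1$, tend weakly to zero. By Mazur's theorem there are pairwise disjoint finite sets $G_{j,g}$, indexed by $j\ge1$ and $g\in\{+1,-1\}\times\{0,1\}$, and weights $m_i>0$ with

$$\sum_{i\in G_{j,g}}m_i=1,\qquad\Big\|\sum_{i\in G_{j,g}}m_ik_i\Big\|\le2^{-j}\varepsilon.$$

In particular $m_i\le b\varepsilon\le1/4$. Put $I_j=\bigcup_gG_{j,g}$. The weak\* open sets $\{\nu:\max_{i\in I_j}|\nu(k_i)|<\varepsilon\}$ cover the unit ball of $Y^*$. Choose $J$ so that those with $j\le J$ already cover it.

Let $I=I_1\cup\dots\cup I_J$. Let $E$ and $K_0$ be generated by $e_0$ and the $e_{2i-1},e_{2i}$ with $i\in I$. Put $e_*=e_0+\sum_{i\in I}k_i$. For $\xi=(\alpha,\beta)\in\mathbb R^I\times\mathbb R^I$, define $\nu_\xi\in E^*$ by

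$$\nu_\xi(e_*)=1,\qquad\nu_\xi(e_{2i})=\alpha_i,\qquad\nu_\xi(k_i)=\beta_i.$$

Call $\xi$ *admissible* if $\nu_\xi\ge0$ on $K_0$. In that case $0\le\alpha_i\le\beta_i\le1$. Every nonzero functional on $E$ that is nonnegative on $K_0$ is a positive multiple of such a $\nu_\xi$.

The function $\mu(\beta)=\varepsilon\min_\alpha\|\nu_{(\alpha,\beta)}\|$ is positive and continuous. Extending a minimizing functional to $Y$ with the same norm, we find that for every $\beta$

$$\min_{j\le J}\max_{i\in I_j}|\beta_i|\le\mu(\beta),\qquad\Big|\sum_{i\in G_{j,g}}m_i\beta_i\Big|\le2^{-j}\mu(\beta).\tag{4.2}$$

For each set $G_{j,g}$, cut $\mathbb R/\mathbb Z$ into arcs of lengths $m_i$, $i\in G_{j,g}$. Mollify their indicators with a common kernel whose support is shorter than every arc. This gives a smooth partition of unity $(\chi_i)_{i\in G_{j,g}}$ with means $m_i$ and at most two nonzero terms at each point. Let $h_i$ be a periodic primitive of $\chi_i-m_i$. Then

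$$\max_{i\in G_{j,g}}h_i'(p)\ge\tfrac14\qquad\text{for every }p.\tag{4.3}$$

*Step 2: the inductive statement.* Let $Q=[-1,2]^I\times[-1,2]^I$ and $\Omega=(\mathbb R/\mathbb Z)\times Q$. Put

$$C_j=\Big\{(p,\xi)\in\Omega:\ \max_{i\in I_k}|\beta_i|\le\mu(\beta)\text{ for some }1\le k\le j\Big\}.$$

These closed sets depend only on $\beta$. We have $C_0=\emptyset$, and $C_J=\Omega$ by (4.2). Let $\pi_j\xi$ be obtained from $\xi$ by setting $\alpha_i=0$ for $i\in I_{j+1}\cup\dots\cup I_J$. A function or set is *of level $j$* if it depends only on $(p,\pi_j\xi)$. The symbol $\nabla$ refers to $\xi$.

Starting from $V_0=-|\beta|^2$, we construct continuous functions $V_j$ on $\Omega$, of level $j$, of class $C^2$ in $\xi$, and smooth outside $C_j$. They will satisfy:

(a) outside $C_j$, $\nabla^2V_j(\zeta,\zeta)<0$ whenever $\pi_j\zeta\ne0$;

(b) for admissible $\xi$, $V_j(\cdot,\xi)$ is Lipschitz with constant $(10-5\cdot2^{-j})\mu(\beta)$;

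(c) for $j\ge1$, $V_j-\frac12V_{j-1}$ is concave in $\xi$;

(d) for $j\ge1$, $|\nabla(V_j-V_{j-1})|\le\delta_j^3$, where $\delta_j=\min\{1,\operatorname{dist}(\cdot,C_{j-1})\}$.

The function $V_0$ satisfies (a) and (b). By (c), every $V_j$ will be concave in $\xi$.

*Step 3: construction of $V_j$.* On $\Omega_j=\Omega\setminus C_{j-1}$ put $s=\partial_pV_{j-1}$. By (a), there is a positive continuous function $\kappa$ on $\Omega_j$ with

$$\nabla^2V_{j-1}(\zeta,\zeta)\le-\kappa|\zeta'|^2,\qquad\zeta':=\pi_{j-1}\zeta.$$

For $\sigma=\pm1$ and $n\ge1$, consider the compact set

$$S_{\sigma,n}=\Big\{n\le1/\delta_j\le n+1,\ \ \max_{i\in I_j}|\beta_i|\le\mu,\ \ \sigma s\le0\Big\}\subset\Omega_j.$$

The union of these sets is $C_j\setminus C_{j-1}$. Choose a smooth function $\theta_{\sigma,n}:\Omega\to[0,1]$ of level $j-1$, equal to $1$ near $S_{\sigma,n}$, with compact support in

$$\Big\{n-\tfrac12<1/\delta_j<n+\tfrac32,\ \ \max_{i\in I_j}|\beta_i|<2\mu,\ \ \sigma s<\mu\Big\}.\tag{4.4}$$

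Put $g(\sigma,n)=(\sigma,n\bmod2)$. Cutoffs with the same value of $g$ have disjoint supports. Let $Z_g$ be the closed set formed by $C_{j-1}$ and all $S_{\sigma,n}$ with $g(\sigma,n)=g$.

Choose a smooth function $r_g\ge0$ of level $j-1$, with zero set $Z_g$ and $r_g\le\operatorname{dist}(\cdot,Z_g)^2$. We can also make $r_g$ and its derivatives of order at most two smaller on $\Omega_j$ than any prescribed positive continuous function. To do so, cover the complement of $Z_g$ by the positivity sets of countably many bump functions compactly supported in it, and sum these with small enough coefficients.

With large integers $\omega_n$, chosen after the $r_g$, define

$$V_j=V_{j-1}-\sum_gr_g^2\sum_{i\in G_{j,g}}\alpha_i^2+\sum_{\sigma,n}\frac{\sigma\,\theta_{\sigma,n}}{\omega_n}\sum_{i\in G_{j,g(\sigma,n)}}h_i(\omega_np)\,\alpha_i.\tag{4.5}$$

The last sum is locally finite on $\Omega_j$, and at each point it has at most one nonzero term for each $g$. For small $r_g$ and large $\omega_n$, the difference $V_j-V_{j-1}$ and its first two $\xi$-derivatives are bounded by $\delta_j^3$ on $\Omega_j$. The difference is then $C^2$ in $\xi$ on all of $\Omega$, and it vanishes on $C_{j-1}$ together with these derivatives. This proves (d).

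To prove (a) and (c), let $\zeta_g$ collect the components of $\zeta$ along $\alpha_i$, $i\in G_{j,g}$. By the Cauchy–Schwarz inequality, the Hessian of $-r_g^2\sum_{G_{j,g}}\alpha_i^2$, evaluated on $\zeta$, is at most

$$-r_g^2|\zeta_g|^2+C\big(|\nabla r_g|^2+r_g|\nabla^2r_g|\big)|\zeta'|^2\le-r_g^2|\zeta_g|^2+\tfrac{\kappa}{32}|\zeta'|^2,$$

provided $r_g$ is small enough. The Hessian of the $(\sigma,n)$ term, with $g=g(\sigma,n)$, vanishes outside $\operatorname{supp}\theta_{\sigma,n}$. On that set it is at most

$$\frac{C_n'}{\omega_n}\big(|\zeta'|^2+|\nabla\theta_{\sigma,n}|\,|\zeta'|\,|\zeta_g|\big),$$

with $C_n'$ independent of $\omega_n$. The compact support of $\nabla\theta_{\sigma,n}$ misses $Z_g$, so $r_g$ is bounded away from zero on it. For large $\omega_n$ this Hessian is therefore at most $\frac\kappa{32}|\zeta'|^2+\frac12r_g^2|\zeta_g|^2$. Summing over the four values of $g$ gives, on $\Omega_j$,

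$$\nabla^2\big(V_j-\tfrac12V_{j-1}\big)(\zeta,\zeta)\le-\tfrac\kappa4|\zeta'|^2-\tfrac12\sum_gr_g^2|\zeta_g|^2.$$

On $C_{j-1}$ the left side equals $\frac12\nabla^2V_{j-1}(\zeta,\zeta)\le0$. This proves (c). Since all $r_g$ are positive outside $C_j$, it also proves (a).

To prove (b), fix an admissible $\xi$. On $C_{j-1}$ nothing has changed. On $\Omega_j$,

$$\partial_pV_j=s+T-\sum_{\sigma,n}\sigma\theta_{\sigma,n}\sum_im_i\alpha_i+R,\qquad T=\sum_{\sigma,n}\sigma\theta_{\sigma,n}\sum_i\chi_i(\omega_np)\alpha_i,$$

where the inner sums run over $G_{j,g(\sigma,n)}$. The remainder $R$ comes from $\partial_pr_g$ and $\partial_p\theta_{\sigma,n}$, and we may arrange $|R|\le2^{-j}\mu$. Since $0\le\alpha_i\le\beta_i$, (4.2) bounds the sum containing the $m_i$ by $4\cdot2^{-j}\mu$ in absolute value.

By (4.4), $T$ has at most two positive terms, each at most $2\mu$, and they occur only where $s<\mu$. It has at most two negative terms, each at least $-2\mu$, and they occur only where $s>-\mu$. Hence $|s+T|\le\max\{|s|,5\mu\}$, and

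$$|\partial_pV_j|\le(10-5\cdot2^{1-j})\mu+5\cdot2^{-j}\mu=(10-5\cdot2^{-j})\mu.$$

This completes the induction.

*Step 4: the map $F_0$.* Put $V=V_J$ and

$$y(p,\xi)=\big(V-\langle\xi,\nabla V\rangle\big)e_*+\sum_{i\in I}\big(\partial_{\alpha_i}V\,e_{2i}+\partial_{\beta_i}V\,k_i\big).$$

Then $\xi'\mapsto\nu_{\xi'}(y(p,\xi))$ is the affine function tangent at $\xi$ to the concave function $V(p,\cdot)$. Let $A(p)=\operatorname{conv}y(p,Q)$. These compact sets lie in a ball $B(0,\rho)$ with $\rho>0$, and

$$\min_{A(p)}\nu_\xi=V(p,\xi),\qquad\xi\in Q.\tag{4.6}$$

For $\xi\in\operatorname{int}Q$, the only minimizer is $y(p,\xi)$. Indeed, an affine majorant that touches $V(p,\cdot)$ at an interior point is its tangent there.

By (b), (4.6) and $\mu(\beta)\le\varepsilon\|\nu_\xi\|$, separation shows that $p\mapsto A(p)+K_0$ is $10\varepsilon$-Lipschitz. Define

$$F_0(p)=(A(p)+K_0)\cap B(0,3\rho).$$

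Suppose that $z\in F_0(p)$, $z'\in A(q)+K_0$ and $\|z-z'\|\le\eta$. Take $a\in A(q)$ and $\tau=\eta/(2\rho+\eta)$. Then $(1-\tau)z'+\tau a$ lies in $F_0(q)$, within $3\eta$ of $z$. Thus $F_0$ is $30\varepsilon$-Lipschitz.

A point $y\in\operatorname{Min}_{K_0}F_0(p)$ is a minimal point of $A(p)$. Separating $A(p)$ from $y-\operatorname{int}_EK_0$ shows that $y=y(p,\xi)$ for some admissible $\xi$.

*Step 5: the speed of the frontier.* Fix such a point $y=y(p,\xi)$. To prove (4.1), it suffices to consider a sequence $q\to p$ and points $y'=y(q,\xi')$, with $\xi'$ admissible and $\|y'-y\|=O(t)$, where $t=|q-p|$.

Let $j$ be the first index with $(p,\xi)\in C_j$. Then $(p,\xi)$ belongs to a set $S_{\sigma,n}$ of stage $j$; put $g=g(\sigma,n)$. By (c), $V-2^{j-1-J}V_{j-1}$ is concave in $\xi$. Together with (a) for $V_{j-1}$ at $(p,\xi)$, this gives a constant $c>0$ with

$$c\,|\pi_{j-1}(\xi'-\xi)|^2\le\nu_{\xi'}(y)-V(p,\xi')=\nu_{\xi'}(y-y')+V(q,\xi')-V(p,\xi')=O(t).$$

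Since $S_{\sigma,n}$ is of level $j-1$, the distance from $(q,\xi')$ to $S_{\sigma,n}$ is $O(t^{1/2})$. Consequently $\theta_{\sigma,n}(q,\xi')=1$ eventually, and $r_g(q,\xi')^2=O(t^2)$. As $S_{\sigma,n}\subset C_j$, property (d) shows that the later stages contribute $O(t^{3/2})$ to $\nabla V(q,\xi')$. For $i\in G_{j,g}$, (4.5) therefore gives

$$\partial_{\alpha_i}V(q,\xi')-\partial_{\alpha_i}V(p,\xi)=\frac\sigma{\omega_n}\big(h_i(\omega_nq)-h_i(\omega_np)\big)+O(t^{3/2}).$$

By (4.3), for a suitable $i$ the right side has absolute value at least $t/4-o(t)$. The left side is the difference of the coefficients of $e_{2i}$ and $e_{2i-1}$ in $y'-y$, so its absolute value is at most $2b\|y'-y\|$. This proves (4.1). □

**Theorem 4.3** *Let $Y$ be any Banach space whose ordering cone $K$ contains a normalized weakly null sequence, and let $P\ne\{0\}$ be separable. There is a 1-Lipschitz map $F:P\rightrightarrows Y$ with nonempty compact convex values such that*

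$$D^w\mathcal W(p,y)(u)=\emptyset\qquad\text{for all }(p,y)\in\operatorname{gr}\mathcal W\text{ and all }u\ne0.$$

*The same then holds for $\mathcal B$. For $P=\mathbb R$, every $(p,y)\in\operatorname{gr}\mathcal W$ satisfies*

$$\lim_{q\to p}\frac{\operatorname{dist}(y,\mathcal W(q))}{|q-p|}=\infty.$$

**Proof** Pass to a basic subsequence $(e_n)\subset K$, with constant $b$ as in Lemma 4.2. Apply the lemma to successive tails with $\varepsilon=4^{-k}/(30b)$, $k\ge1$. We obtain $4^{-k}$-Lipschitz maps $F_k$, supported on disjoint finite intervals of indices, and corresponding cones $K_k\subset K$.

Choose $c_k>0$ so that all values of $c_kF_k$ lie in $B(0,2^{-k})$. Choose unit functionals $\ell_k\in P^*$ that separate points, each repeated infinitely often. Define

$$F(p)=\sum_{k\ge1}c_kF_k\big(2^k\ell_k(p)/c_k\big).$$

Its values are compact and convex, and its Lipschitz constant is at most $\sum2^{-k}=1$.

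The $k$th summand of a point of $\mathcal W(p)$ is $K_k$-minimal in the $k$th set, since otherwise the sum could be decreased. Suppose that $y\in\mathcal W(p)$ and $y+t_nv_n\in\mathcal W(p+t_nu_n)$, where $t_n\downarrow0$ and $u_n\to u\ne0$. Projecting onto the $k$th interval and using (4.1), we get

$$\liminf_n\|v_n\|\ge\frac{2^k|\ell_k(u)|}{8b^2}\qquad\text{for every }k.$$

The right side is unbounded in $k$. Hence $\|v_n\|\to\infty$, which proves all the assertions. □

We can now state the two characterizations together.

**Theorem 4.4** *Let $Y$ be separable and reflexive. Say that a map $F$ on a nonempty open interval* has a frontier derivative *if $D^w\mathcal W(p,y)(u)\ne\emptyset$ for some $(p,y)\in\operatorname{gr}\mathcal W$ and some $u\ne0$.*

(i) *Every map of class (C) has a frontier derivative if and only if $K$ is normal.*

(ii) *Every map of class (L) has a frontier derivative if and only if $K$ has a bounded base.*

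*Both statements remain true with $\mathcal B$ in place of $\mathcal W$.*

**Proof** Part (i) follows from Theorem 3.1 and Proposition 3.2. Sufficiency in (ii) is Proposition 4.1. Suppose that $K$ has no bounded base, and let $\lambda$ be strictly positive. There are unit vectors $x_n\in K$ with $\lambda(x_n)\to0$. Every weak cluster point lies in $K\cap\ker\lambda=\{0\}$. Thus $(x_n)$ is weakly null, and Theorem 4.3 applies. □

## 5. The derivative of the Borwein frontier map with constraints

Let $X$ be a Banach space, $f:P\times X\to Y$ an objective, $C:O\rightrightarrows X$ a constraint map with nonempty values, and $F(p)=f(p,C(p))$. The next result is a counterpart of [10, Proposition 4.3] for jointly convex problems. It requires neither a single-valued frontier nor directional compactness.

**Corollary 5.1** *Let $K$ be normal. Assume that:*

(i) *$f$ is Lipschitz, Hadamard differentiable and $K$-convex in $(p,x)$;*

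(ii) *$C$ is Lipschitz and has convex graph;*

(iii) *every $F(p)$ is compact.*

*Let $\bar p\in O$ and let $U\subset P$ be countable. For every $\bar y$ in the dense set of Theorem 3.1, every $\bar x\in C(\bar p)$ with $f(\bar p,\bar x)=\bar y$, and every $u\in U$,*

$$\operatorname{cl}\big(D^w\mathcal B(\bar p,\bar y)(u)+K\big)=\operatorname{cl}\big(\{f'_H(\bar p,\bar x)(u,x):x\in D^wC(\bar p,\bar x)(u)\}+K\big).$$

**Proof** The map $F$ is of class (C), so the left side is the set $H(u)$ from the proof of Theorem 3.1. Let $T(u)=\bigcup_t(C(\bar p+tu)-\bar x)/t$, the union being over small $t>0$. As in the proof of (3.8),

$$T(u)\subset D^wC(\bar p,\bar x)(u)\subset\operatorname{cl}T(u).$$

If $x\in T(u)$, then $\bar x+tx\in C(\bar p+tu)$ for small $t$, so $f'_H(\bar p,\bar x)(u,x)\in H(u)$. Continuity of the derivative as a linear operator gives the inclusion $\supset$. Conversely, $K$-convexity yields

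$$\frac{f(\bar p+tu,\bar x+tx)-\bar y}{t}\in f'_H(\bar p,\bar x)(u,x)+K,$$

which gives the inclusion $\subset$. □

The upper sets in (3.1) cannot be replaced by the equality $D^w\mathcal B=\operatorname{BoMin}_KD^wF$, even on a dense subset of a frontier in the plane.

**Example 5.2** Let $K=\mathbb R^2_+$, $O=(-1,1)$ and

$$F(p)=\{(\max\{p-x,0\}^2,\,x):0\le x\le1\}.$$

This map is of class (C), and $\mathcal W(0)=\{0\}$. For $p>0$ we have $\mathcal B(p)=\{((p-x)^2,x):0\le x<p\}$. Hence $D^w\mathcal B(0,0)(1)=\{0\}\times[0,1]$, whereas $\operatorname{BoMin}_KD^wF(0,0)(1)=\{0\}$.

**Remark 5.3** The proof of Theorem 3.1 uses norm compactness of the values, and its bounds depend on the direction. We do not know whether the theorem holds for weakly compact values, or simultaneously for all directions when $\dim P>1$.
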